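# The price of a single normalization in spectral community detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines how much spectral clustering loses by using one degree normalization of the modularity matrix at all signal strengths. We work in the dense degree-corrected stochastic block model, with node weights in $[b/R,b]$ and $b<1$ fixed, and let first the network size and then $R$ grow. The *price* of a normalization is the largest factor, over all target accuracies, by which its dominant eigenvectors need more squared signal than those of the best normalization for that target. For the worst weight distribution, we prove that the smallest achievable price is $(1+o(1))\log R/\log\log R$. For power laws of exponent $\gamma$, it is of order $(\log R)^{\gamma-2}$ if $2<\gamma<3$ and asymptotic to $\frac14\log\log R$ if $\gamma=3$. Every "$\alpha$-regularization" has a polynomial price if $2<\gamma<3$. If $2<\gamma<5/2$, the $\alpha$ with the best detectability threshold has vanishing accuracy at signal strengths where $\alpha=1/2$ is almost perfect.

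## I. INTRODUCTION

Spectral community detection on a heterogeneous network starts with a choice of normalization. Let $\mathbf A$ be the adjacency matrix, $\mathbf d$ the degree vector, $\mathbf D=\operatorname{diag}(\mathbf d)$, and $\mathbf B=\mathbf A-\mathbf d\mathbf d^T/\mathbf d^T\mathbf 1$ the modularity matrix. Tiomoko Ali and Couillet [1], [2] studied $\mathbf L_\alpha\propto\mathbf D^{-\alpha}\mathbf B\mathbf D^{-\alpha}$, $\alpha\in[0,1]$, in the dense degree-corrected stochastic block model (DCSBM) [3]. They select, from the degrees alone, the exponent $\alpha_{\rm opt}$ with the lowest detectability threshold. On numerical evidence, [1] suggests that this choice also clusters better far from the threshold.

This article asks whether *any* normalization can be good at all signal strengths. The closest earlier work is that of Dall'Amico, Couillet and Tremblay [4]. For sparse graphs, they argue by proof sketches and simulations that the parameter of the regularized Laplacian [5] should depend on the signal and be chosen separately for each eigenvector. Sarkar and Bickel [6] and Park and Hao [7] compare powers of the degree when the signal is strong, and find that the preferred power depends on the model. For block-structured noise with known parameters, a matrix with entrywise weights has the conjecturally optimal threshold [8], [9]. To our knowledge, no earlier result bounds the loss of every degree normalization across signal strengths.

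Our main result gives this loss in the worst case, with its sharp constant. A dominant eigenvector weighs the nodes by a profile that depends on their degrees and on the signal strength. All the profiles of one normalization lie below a single function of bounded $L^2$ norm. Different signal strengths call for profiles concentrated on different ranges of degrees, so they must share that norm. A matching construction divides it among about $\log R/\log\log R$ ranges.

The obstruction can also occur within one graph. With $K$ classes, a single matrix may lose a factor close to $K-1$ against one matrix per eigenvector, even when the model is known. We then treat power laws, where $\alpha_{\rm opt}$ can fail badly.

Our lower bounds concern the dominant eigenvectors of the matrices (1) below. They do not cover general entrywise weights or iterative refinement. Complete proofs are given in the Appendix.

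*Notations:* We write $\langle\psi\rangle=\int\psi\,d\mu$ and $m_s=\langle q^s\rangle$, where $\mu$ is the weight distribution. Functions of $q$ are considered on the support of $\mu$. Constants implied by $O$, $\lesssim$ and $\asymp$ in statements about $R$ depend only on $b$ and $\gamma$, unless indicated.

## II. MAIN RESULTS

### A. Model and assumptions

The graph has $n$ nodes and $K$ classes. Node $i$ has class $g_i$ and weight $q_i$.

**Assumption 1.** As $n\to\infty$, with $K$, $\mu$ and the symmetric matrix $\mathbf M$ fixed:

1. The $q_i$ are i.i.d. with law $\mu$, supported in $[a,b]\subset(0,1)$.
2. Given the weights, the $A_{ij}$, $i<j$, are independent Bernoulli variables with means $q_iq_j(1+M_{g_ig_j}/\sqrt n)$, and $A_{ii}=0$.
3. The class proportions converge to a positive vector $\mathbf c$.

Set $R=b/a$ and $\kappa=1-b^2$. Diagonalize
$$(\mathbf I-\mathbf 1\mathbf c^T)\mathbf M(\mathbf I-\mathbf c\mathbf 1^T)=\sum_{k=1}^{K-1}\lambda_k\mathbf s_k\mathbf s_k^T,$$
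with $\mathbf c^T\mathbf s_k=0$ and $\mathbf s_k^T\operatorname{diag}(\mathbf c)\mathbf s_l=\delta_{kl}$. The $\lambda_k$ are the signal strengths of [1]. The vectors to be recovered are $\boldsymbol\sigma_k\in\mathbb R^n$, defined by $(\boldsymbol\sigma_k)_i=(\mathbf s_k)_{g_i}$.

A *normalization* is a pair $\nu=(f,h)$ of continuous functions on $(0,\infty)$ with $f>0$. It defines
$$\mathbf L=\frac1{\sqrt n}f(\hat{\mathbf D})\,\mathbf B\,f(\hat{\mathbf D})+h(\hat{\mathbf D}),\qquad \hat{\mathbf D}=\frac{\mathbf D}{\sqrt{\mathbf d^T\mathbf 1}}.\tag{1}$$
The choice $f=q^{-\alpha}$, $h=0$ gives $\mathbf L_\alpha$. The modularity versions of the regularized Laplacian and of the Bethe Hessian [10], with parameter of order $\sqrt n$, also have this form.

### B. Preliminary results

Put $w=1/(qf^2)$ and $\mathcal Sp(q)=\int(1-qq')p(q')\mu(dq')$. For $p\ge0$ we have $\kappa\langle p\rangle\le\mathcal Sp\le\langle p\rangle$. The noise in $\mathbf L$ is described by the equation
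$$1/p+\mathcal Sp=w\,(z-h).\tag{2}$$
A *supersolution* is a positive continuous $p$ satisfying (2) with $\le$ in place of $=$. Let $E$ be the infimum of the real $z$ that admit one.

**Lemma 1.** *For $z>E$, there is a smallest supersolution $p_z$, and it solves (2). It is analytic in $(z,h)$ and decreases strictly to $0$ as $z$ increases. The equation*
$$v=\mathcal S[p_z^2(q+v)]\tag{3}$$
*has a unique solution, which is positive. If a positive continuous $P$ solves (2) at some real $z$ and $\langle P^2\rangle<1$, then $z>E$ and $P=p_z$.*

Write $p=p_z$ and $\bar v=\langle p^2(q+v)\rangle$. By (3), $(1-bq)\bar v\le v\le\bar v$. Hence
$$\big\langle p^2\big(q+(1-bq)\bar v\big)\big\rangle\le\bar v\le\langle qp^2\rangle+\bar v\langle p^2\rangle.\tag{4}$$
In particular, $\langle(1-bq)p^2\rangle\le1$.

Let $e(z)=\langle qp_z\rangle$ and $\tau=1/e(E+)>0$. For $\mathbf L_\alpha$, this is the threshold $\tau_\alpha$ of [1]. To each $\lambda>\tau$ we associate the unique $z>E$ with $\lambda e(z)=1$, and the corresponding $p$, $v$ and $\bar v$. Define the *accuracy*
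$$\mathcal A(\lambda)=\langle\chi(q/v)\rangle\quad(\lambda>\tau),\qquad\mathcal A(\lambda)=0\quad(\lambda\le\tau),$$
where $\chi(s)=s/(1+s)$. The next theorem shows that this is the best squared correlation obtainable by rescaling a dominant eigenvector by a function of the degrees.

**Theorem 1.** *Let Assumption 1 hold, and fix $\nu$ and $k$ with $\lambda_k\ne\tau$. For an eigenvector $\mathbf u$ and a positive continuous $\phi$, put $\bar{\mathbf u}=\phi(\hat{\mathbf D})\mathbf u/\|\phi(\hat{\mathbf D})\mathbf u\|$. The following hold in probability.*

*(i) If $\mathbf u$ belongs to one of the $K$ largest eigenvalues of $\mathbf L$, then $(\boldsymbol\sigma_k^T\bar{\mathbf u})^2/n\le\mathcal A(\lambda_k)+o(1)$.*

*(ii) Suppose that $\lambda_k>\tau$ is simple and avoids at most one exceptional value, determined by $\mu$ and $\nu$. Then $\mathbf L$ has a simple isolated eigenvalue tending to the associated $z$. Its eigenvector attains equality in (i) for $\phi=\sqrt{q/w}\,/\,(p(q+v))$. For two classes of equal proportions, the signs of this eigenvector have limiting overlap $\langle\operatorname{erf}\sqrt{q/(2v)}\rangle$.*

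Here the overlap is twice the fraction of correct labels, minus one, up to exchanging the classes. All the results below also hold with $\chi(s)=\operatorname{erf}\sqrt{s/2}$, that is, for the overlap of the isolated eigenvector.

### C. The price of a normalization

On $(\tau,\infty)$, the accuracy is continuous and increases to $1$. For a level $\rho\in(0,1)$, define
$$T_\nu(\rho)=\inf\{\lambda:\mathcal A(\lambda)\ge\rho\},\qquad T_*(\rho)=\inf_\nu T_\nu(\rho).$$
The two values of $\lambda$ excluded in Theorem 1 do not affect these infima. We then set
$$\operatorname{loss}_\nu(\rho)=\frac{T_\nu(\rho)^2}{T_*(\rho)^2},\qquad\operatorname{price}(\mu)=\inf_\nu\sup_\rho\operatorname{loss}_\nu(\rho).$$
We use squares because, for given edge probabilities, $\lambda^2$ is proportional to the number of nodes.

We parametrize the levels by the decreasing bijection $\rho(t)=\langle\chi(q/t)\rangle$, $t>0$. Since $\kappa\bar v\le v\le\bar v$,
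$$\bar v\le t\ \Longrightarrow\ \mathcal A\ge\rho(t)\ \Longrightarrow\ \bar v\le t/\kappa.\tag{5}$$
At level $\rho(t)$, the nodes of weight well above $t$ are reliably classified.

Any positive continuous $P$ with $\langle P^2\rangle<1$ defines a normalization $\nu[P]$, through $h=0$ and $w=1/P+\mathcal SP$. By Lemma 1, it has $E<1$ and $p_1=P$. The profile suited to level $\rho(t)$ is
$$P_t=\frac{qt}{(q+t)\sqrt{I(t)}},\qquad I(t)=\Big\langle\frac{q^2t}{q+t}\Big\rangle.$$
The function $I$ increases to $m_2$, and $I(t)\le tm_1$. The normalization $\nu[P_t]$ has $f^{-2}\propto q+(1-q^2)I(t)/m_1$. It is a dense counterpart of the signal-dependent regularization of [4].

**Lemma 2 (One level).** *The normalization $\nu[P_t]$ has $\mathcal A(I(t)^{-1/2})\ge\rho(t)$. Moreover,*
$$T_*(\rho(\kappa t))^{-2}\le\frac{I(t)}{1-\min(t,b^2)}.$$

A normalization fixed in advance cannot follow $P_t$ as $t$ varies, because its profiles $p_z$ are ordered.

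**Lemma 3 (Common envelope).** *For every $\nu$, there is $P\ge0$ with $\langle(1-bq)P^2\rangle\le1$ such that, for all $t,y>0$,*
$$\sqrt{\frac{I(t)}{\operatorname{loss}_\nu(\rho(t))}}\le\frac1{T_\nu(\rho(t))}\le\langle qP1_{q\le y}\rangle+\sqrt{\frac t\kappa\langle q1_{q>y}\rangle}.\tag{6}$$

Conversely, as the signal grows, the profile of $\nu[P]$ is a soft truncation of $P$. This lets one envelope serve many levels.

**Lemma 4 (Construction).** *Let $0<\delta\le1/8$, $C=4(\delta\kappa)^{-3}$ and $\Lambda\ge C$. Let $Q\ge0$ be continuous with $\langle Q^2\rangle\le1$, and put*
$$P^2=\delta+\delta q^2/m_2+(1-3\delta)Q^2.$$
*Then $\operatorname{loss}_{\nu[P]}(\rho(\kappa t))\le(1+16\delta)\Lambda$ for every $t\notin[a,\delta]$. The same holds for $t\in[a,\delta]$ if some measurable $0\le\pi\le Q$ satisfies*
$$\langle q\pi\rangle\ge\sqrt{I(t)/\Lambda},\qquad\|\pi\|_\infty\sqrt{I(t)/\Lambda}\le t/C.\tag{7}$$

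The two lemmas match to first order, which gives our main result.

**Theorem 2.** *Fix $b<1$.*

*(i) As $R\to\infty$,*
$$\sup_{\operatorname{supp}\mu\subset[b/R,\,b]}\operatorname{price}(\mu)=(1+o(1))\frac{\log R}{\log\log R}.$$

*(ii) Over all $\mu$ compactly supported in $(0,b]$ and all levels $\rho_1,\dots,\rho_N$, the supremum of $\inf_\nu\max_k\operatorname{loss}_\nu(\rho_k)$ lies between $N$ and $N+O_b(N^{2/3})$.*

The normalization achieving (i) depends on $\mu$ only through finitely many integrals, which can be estimated consistently from the degrees. The rescaling $\phi$ additionally uses the observed eigenvalue. Thus $\mathbf M$ need not be known.

Knowing $\mathbf M$ does not remove the obstruction when several signal strengths occur together.

**Corollary 1.** *For every $K\ge3$ and $\varepsilon\in(0,1)$, there are a DCSBM with $K$ equal classes and levels $\rho_1,\dots,\rho_{K-1}$ with the following properties.*

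- *For each $k$, some normalization has $\mathcal A(\lambda_k)\ge\rho_k$.*
- *For each normalization, some $k$ has $\mathcal A(s\lambda_k)<\rho_k$ for all $0<s\le\sqrt{(1-\varepsilon)(K-1)}$.*

The levels in these worst-case examples are small: they lie between the detectability threshold and the recovery of most nodes. Theorem 4(ii) below concerns accuracies close to one.

## III. POWER-LAW NETWORKS

In this section, $\mu(dq)\propto q^{-\gamma}dq$ on $[a,b]=[b/R,b]$. We fix $b<1$ and $\gamma>2$, and let $R\to\infty$.

### A. The best normalization

**Theorem 3.** *For this power law,*
$$\operatorname{price}(\mu)\ \begin{cases}\asymp(\log R)^{\gamma-2},&2<\gamma<3,\\ =(\tfrac14+o(1))\log\log R,&\gamma=3,\\ =O(1),&\gamma>3.\end{cases}$$

The exponent $3$ used in the simulations of [1] is therefore critical. The constant $1/4$ comes from Hardy's inequality.

### B. The $\alpha$-regularization

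**Theorem 4.** *(i) If $2<\gamma<3$, then, uniformly in $\alpha\in[0,1]$,*
$$\sup_\rho\operatorname{loss}_{\mathbf L_\alpha}(\rho)\gtrsim\frac{R^{\min(\gamma-2,\,3-\gamma)}}{(\log R)^4}.$$

*(ii) Let $2<\gamma<5/2$, and let $\alpha=\alpha(R)\in[0,1]$ satisfy $\tau_\alpha\le\tau_0$, as $\alpha_{\rm opt}$ does. If $1\ll a\lambda\ll R^{(\gamma-2)/2}$, then $\lambda$ eventually exceeds both $\tau_\alpha$ and $\tau_{1/2}$, and*
$$\mathcal A_{\mathbf L_\alpha}(\lambda)\to0,\qquad\mathcal A_{\mathbf L_{1/2}}(\lambda)\to1.$$

Part (ii) shows that the suggestion of [1] fails in general, over a polynomially wide range of signal strengths. By Theorem 1(i), no rescaling of the eigenvector by a function of the degrees repairs this.

## IV. CONCLUSION

On power-law networks with $2<\gamma<3$, the polynomial price of $\alpha$-regularization can be reduced to order $(\log R)^{\gamma-2}$ by one normalization that ignores $\mathbf M$. No matrix of the form (1) does better in order. Over all weight distributions, the exact limit is $\log R/\log\log R$ to first order. These results give a quantitative reason to use one matrix per eigenvector, as proposed in [4]. Their counterpart for sparse graphs remains open.

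## APPENDIX

### A. Proof of Lemma 1

We use the monotonicity and stability arguments familiar from quadratic vector equations [11]. The map $p\mapsto1/(w(z-h)-\mathcal Sp)$ is increasing and preserves $[0,\bar p]$ for every supersolution $\bar p$. Its iterates from $0$ therefore increase to a solution lying below all supersolutions. This solution is continuous because $\mathcal Sp$ is affine in $q$. Every positive constant is a supersolution for large $z$, so $p_z\to0$.

For $E<z'<z$, the function $p_{z'}$ is a supersolution at $z$. Thus $\Delta=p_{z'}-p_z\ge0$, and
$$\Delta=p_zp_{z'}\big(w(z-z')+\mathcal S\Delta\big)>p_z^2\,\mathcal S\Delta.$$
Hence $\Delta>0$, and the positive operator $p_z^2\mathcal S$ has spectral radius below one. We call such a solution *stable*. The operator $\mathcal Sp_z^2$ has the same spectral radius, so a Neumann series solves (3).

A stable solution $P$ equals the smallest solution $p$, because $0\le P-p=Pp\,\mathcal S(P-p)\le P^2\mathcal S(P-p)$. By the implicit function theorem, it extends analytically to stable solutions at nearby $(z,h)$. This gives analyticity, and also $z>E$. Finally, $P^2\mathcal S(P^2)\le\langle P^2\rangle P^2$, so $\langle P^2\rangle<1$ implies stability. ∎

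### B. Proof of Theorem 1

We follow the finite-rank perturbation method of [12]. We condition on the weights, whose empirical law converges to $\mu$ in each class. A function of $q$ acts on vectors as the diagonal matrix of its values at the $q_i$.

Let $\mathbf X=\mathbf A-\mathbb E\mathbf A$. By [1, Eq. (2) and Theorem 1 with $\alpha=0$], proved in [2], we have $\max_i|\hat D_{ii}-q_i|\to0$ and $\|\mathbf L-\tilde{\mathbf L}\|\to0$, where
$$\tilde{\mathbf L}=\mathbf H+\sum_l\lambda_l\mathbf x_l\mathbf x_l^T-\boldsymbol\xi\boldsymbol\eta^T-\boldsymbol\eta\boldsymbol\xi^T\tag{8}$$
and
$$\mathbf H=\frac{f\mathbf Xf}{\sqrt n}+h,\quad\mathbf x_l=\frac{fq\boldsymbol\sigma_l}{\sqrt n},\quad\boldsymbol\xi=\frac{fq\mathbf 1}{\sqrt n},\quad\boldsymbol\eta=(\mathbf H-h)\boldsymbol\zeta,\quad\boldsymbol\zeta=\frac{f^{-1}\mathbf 1}{m_1\sqrt n}.$$

The matrix $\mathbf H$ has a bounded diagonal mean, and its centered entries are independent and of size $O(n^{-1/2})$. Write $\mathbf G=(z-\mathbf H)^{-1}$. We use two known facts about such matrices.

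- By [9, Theorems 2.2 and 2.4, and Lehner's formula (1.6)], in probability,
$$\lambda_{\max}(\mathbf H)=\inf_{\mathbf Z\succ0}\lambda_{\max}\big(h+\mathbf Z^{-1}+\mathbb E[(\mathbf H-h)\mathbf Z(\mathbf H-h)]\big)+o(1).$$
- By [13, Theorem 2.1], for nonreal $z$ and deterministic unit vectors $\mathbf x,\mathbf y$, we have $|\mathbf x^T\mathbf G\mathbf y-\sum_ix_iy_i\mathsf m_i|\le n^{-1/4}$ outside an event of superpolynomially small probability. Here the $\mathsf m_i$ are the Stieltjes transforms solving $1/\mathsf m_i=z-h(q_i)-\sum_j\operatorname{Var}(H_{ij})\mathsf m_j$.

**Resolvent limits.** For $z>E$, taking $\mathbf Z=wp_z$ in the first fact gives a diagonal matrix with entries $z+o(1)$. Hence $\lambda_{\max}(\mathbf H)\le E+o(1)$.

For large $|z|$, the equation for the $\mathsf m_i$ is a contraction, so $\max_i|\mathsf m_i-(wp_z)(q_i)|\to0$. By Vitali's theorem,
$$\mathbf x^T\mathbf G\mathbf y-\mathbf x^Twp_z\,\mathbf y\to0\tag{9}$$
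locally uniformly in a complex neighborhood of $(E,\infty)$, simultaneously for polynomially many pairs of unit vectors. In particular,
$$\mathbf x_k^T\mathbf G\mathbf x_k\to e(z),\qquad n^{-1/2}\boldsymbol\sigma_k^T\phi\mathbf G\mathbf x_k\to\langle\phi\sqrt{qw}\,p\rangle.$$
Forms involving $\boldsymbol\eta$ reduce to (9), because $\mathbf G\boldsymbol\eta=\mathbf G(z-h)\boldsymbol\zeta-\boldsymbol\zeta$ and $\boldsymbol\zeta^T\boldsymbol\eta=\mathbf 1^T\mathbf X\mathbf 1/(m_1^2n^{3/2})\to0$.

Now replace $h$ by $h+s\phi^2$ and differentiate (9) at $s=0$, as Vitali's theorem permits. Equation (2) gives $\dot p=p^2(w\phi^2+\mathcal S\dot p)$. By (3) and the symmetry of $\mathcal S$,
$$\|\phi\mathbf G\mathbf x_k\|^2\to\langle q\dot p\rangle=\langle(q+v)(\dot p-p^2\mathcal S\dot p)\rangle=\langle\phi^2wp^2(q+v)\rangle.\tag{10}$$
Taking $\phi=1$ shows that $e'(z)<0$. The cross terms vanish, since $\mathbf 1,\mathbf s_1,\dots,\mathbf s_{K-1}$ are orthogonal for the weights $\mathbf c$. Thus both $\phi\mathbf G\mathbf x_k$ and $\boldsymbol\sigma_k/\sqrt n$ are asymptotically orthogonal to $\phi\mathbf G\boldsymbol\xi$, $\phi\mathbf G\boldsymbol\eta$ and $\phi\mathbf G\mathbf x_l$ for $l\ne k$.

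Passing to subsequences, we may assume that these limits hold almost surely and that the eigenvalues under consideration converge.

**The edge.** The $K$ largest eigenvalues of $\mathbf L$ are at least $E-o(1)$. Otherwise, by interlacing, all but boundedly many eigenvalues of $\mathbf H$ would lie below some $E'<E$.

Let $\omega_i$ be the spectral measure of $\mathbf H$ at the $i$-th basis vector, and let $\mu(dq)\omega_q(dx)$ be a weak limit of $n^{-1}\sum_i\delta_{q_i}\otimes\omega_i$. By (9), the function $w^{-1}\int\omega_q(dx)/(z-x)$ equals $p_z$ almost everywhere for $z>E$. By analytic continuation, it solves (2) almost everywhere for every $z>E'$. It is bounded above and away from zero, so (2) provides a positive continuous version. This contradicts the definition of $E$.

**Proof of (i).** Let $\mathbf u$ be a unit eigenvector whose eigenvalue tends to $z_*\ge E$.

Suppose first that $z_*>E$. By (8), with $\mathbf G$ evaluated at $z_*$,
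$$\mathbf u=\mathbf G\Big(\sum_l\lambda_l\mathbf x_l\mathbf x_l^T-\boldsymbol\xi\boldsymbol\eta^T-\boldsymbol\eta\boldsymbol\xi^T\Big)\mathbf u+o(1).$$
Hence $(1-\lambda_ke(z_*))\,\mathbf x_k^T\mathbf u\to0$. If $\lambda_ke(z_*)\ne1$, the correlation with $\boldsymbol\sigma_k$ vanishes. Otherwise, the orthogonality above and Cauchy–Schwarz give
$$\limsup\frac{(\boldsymbol\sigma_k^T\bar{\mathbf u})^2}{n}\le\frac{\langle\phi\sqrt{qw}\,p\rangle^2}{\langle\phi^2wp^2(q+v)\rangle}\le\Big\langle\frac q{q+v}\Big\rangle.$$
The second inequality is an equality for the $\phi$ given in (ii).

Suppose now that $z_*=E$. Put $\mathbf y=\phi\boldsymbol\sigma_k/\sqrt n$ and, for $z>E$ close to $E$,
$$\mathbf y_z=\mathbf y+\frac{\lambda_k\langle\phi\sqrt{qw}\,p_z\rangle}{1-\lambda_ke(z)}\,\mathbf x_k.$$
Since $\lambda_k\ne\tau$ and $\langle p_z\rangle\le\kappa^{-1/2}$, the limit of $\mathbf y_z^T\mathbf G\mathbf y_z$ stays bounded as $z\downarrow E$. By (8), $(z-\mathbf L)\mathbf G\mathbf y_z=\mathbf y+o(1)$. Therefore
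$$(\mathbf u^T\mathbf y)^2\le(z-E)^2\|\mathbf G\mathbf y_z\|^2+o(1)\le(z-E)\,\mathbf y_z^T\mathbf G\mathbf y_z+o(1).$$
Letting $z\downarrow E$ shows that the correlation vanishes.

**Proof of (ii).** The resolvent limits give
$$\frac{\det(z-\tilde{\mathbf L})}{\det(z-\mathbf H)}\to F(z)\prod_l(1-\lambda_le(z)),$$
where $F$ is the limit of the same ratio for $\mathbf H-\boldsymbol\xi\boldsymbol\eta^T-\boldsymbol\eta\boldsymbol\xi^T$. The function $F$ depends only on $(\mu,\nu)$ and tends to $1$ at infinity. This last perturbation has at most one positive eigenvalue. By interlacing and Hurwitz's theorem, $F$ has at most one zero in $(E,\infty)$, and this zero defines the exceptional value.

For any other simple $\lambda_k>\tau$, the limit has a simple zero at the associated $z$. Thus exactly one eigenvalue lies near $z$. Since $(z-\mathbf L)\mathbf G\mathbf x_k\to0$, its unit eigenvector is $\pm\mathbf G\mathbf x_k/\|\mathbf G\mathbf x_k\|+o(1)$. This gives equality in (i).

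For two equal classes, $\boldsymbol\sigma=\boldsymbol\sigma_1$ has entries $\pm1$. Put $\mathbf y=\mathbf G\mathbf x_1$, fix $i\ne j$, and let $\mathbf y'$ be the same vector computed after deleting nodes $i$ and $j$. The Schur complement formula and (9) give
$$\sqrt n\,y_i=(fwp)(q_i)\Big(q_i\sigma_i+\sum_{l\ne i,j}X_{il}f(q_l)y'_l\Big)+o(1),$$
and likewise for $j$.

Given $\mathbf y'$, the two sums are independent. By (9), $\max_l|y'_l|\to0$. By (10) and (3), the variances of the sums are $q_iv(q_i)+o(1)$ and $q_jv(q_j)+o(1)$. Lindeberg's theorem therefore makes them asymptotically independent Gaussians, and Chebyshev's inequality gives the stated overlap for $\mathbf y$. The limiting law has no atom at zero, so an $o(1)$ error in Euclidean norm changes only $o(n)$ signs. ∎

### C. Proofs of Lemmas 2–4

**Lemma 2.** We have $\langle qP_t\rangle=\sqrt{I(t)}$ and $\langle P_t^2(q+t)\rangle=t$. Hence $\langle P_t^2\rangle<1$, and $\lambda=I(t)^{-1/2}$ corresponds to $z=1$. By (4), $\bar v\le\langle qP_t^2\rangle/(1-\langle P_t^2\rangle)=t$. The first claim follows from (5).

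Conversely, any normalization with $\mathcal A(\lambda)\ge\rho(\kappa t)$ has $\bar v\le t$. By Cauchy–Schwarz and (4),
$$\lambda^{-2}=\langle qp\rangle^2\le\Big\langle\frac{q^2\bar v}{q+(1-bq)\bar v}\Big\rangle\le\Big\langle\frac{q^2t}{q+t-bqt}\Big\rangle.$$
It remains to note that $bqt\le\min(t,b^2)(q+t)$. ∎

**Lemma 3.** Take $P=\lim_{z\downarrow E}p_z$. Its norm bound follows from (4) by monotone convergence. If $\mathcal A(\lambda)\ge\rho(t)$, then $p\le P$ and $\langle qp^2\rangle\le\bar v\le t/\kappa$. Split $1/\lambda=\langle qp\rangle$ at $y$ and apply Cauchy–Schwarz above $y$. This gives the second inequality in (6). The first follows from Lemma 2. ∎

**Lemma 4.** Put $\Lambda_t=\Lambda$ for $t\le\delta$ and $\Lambda_t=\kappa\Lambda$ otherwise. Choose $\lambda>0$ with
$$\lambda^2=\frac{(1+2\delta)^2}{1-3\delta}\cdot\frac{\Lambda_t}{I(t)}\ge\frac{\kappa C}{\min(tm_1,m_2)}.$$
By Lemma 2,
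$$\frac{\lambda^2}{T_*(\rho(\kappa t))^2}\le\frac{(1+2\delta)^2\Lambda}{(1-3\delta)(1-\delta)}\le(1+16\delta)\Lambda.$$
By (5), it suffices to prove that $\lambda>\tau$ and $\bar v\le\kappa t$.

Define
$$\pi'=\begin{cases}2q/(\lambda m_2),&t>\delta,\\ 2/(\lambda m_1),&t\le\delta\text{ and }t<a,\\ \sqrt{1-3\delta}\;\pi,&a\le t\le\delta.\end{cases}$$
In each case, $\pi'^2$ is bounded by the corresponding term of $P^2$, and
$$\lambda\langle q\pi'\rangle\ge1+2\delta,\qquad\frac{\|\pi'\|_\infty}{\lambda}\le\frac{2t}{\delta\kappa C}.$$
In particular, $\lambda\langle qP\rangle>1$. Hence $\lambda>\tau$, $z>1$ and $p\le P$.

Equation (2) reads $1/p=z/P+\mathcal S(zP-p)$. With $\epsilon=\langle zP-p\rangle\ge(z-1)\sqrt\delta$, this gives
$$z/P+\kappa\epsilon\le1/p\le z/P+\epsilon.$$
Since $\langle p^2\rangle\le1-\delta$, the left inequality and (4) give $\bar v\le1/(\delta\kappa\epsilon\lambda)$. The right inequality gives $p\ge\pi'/(z+\epsilon\|\pi'\|_\infty)$. As $\lambda\langle qp\rangle=1$, it follows that $z+\epsilon\|\pi'\|_\infty\ge1+2\delta$. There are two cases.

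- If $\epsilon\|\pi'\|_\infty\ge\delta$, then $1/(\epsilon\lambda)\le2t/(\delta^2\kappa C)$.
- If $z\ge1+\delta$, then $\epsilon\ge z\delta^{3/2}/2$, so $1/p\le3\epsilon/\delta^2$. Thus $1/\lambda\ge m_1\delta^2/(3\epsilon)$, and $1/(\epsilon\lambda)\le3/(\delta^2\lambda^2m_1)\le3t/(\delta^2\kappa C)$.

In both cases, $\bar v\le3t/(\delta^3\kappa^2C)\le\kappa t$. ∎

### D. Proofs of Theorem 2 and Corollary 1

**Lower bounds.** Fix $r\ge4$ and put $\Gamma=r^3N$. Let $\mu$ have atoms $y_k=b\Gamma^{k-N-1}$, $1\le k\le N$, with masses $\mu_k\propto r^k/y_k^2$. Put $\omega_k=\mu_ky_k^2$ and $t_k=ry_k$. Then $\omega_{k+1}=r\omega_k$, and
$$I(t_k)\ge\frac{r\omega_k}{r+1},\qquad t_k\langle q1_{q>y_k}\rangle\le r\omega_k\sum_{i\ge1}\Big(\frac r\Gamma\Big)^i\le\frac{2\omega_k}{rN}.$$

Take any normalization, with envelope $P$, and set $\psi_k=\sqrt{\mu_k}P(y_k)$. Then $\sum_k\psi_k^2\le r/(r-1)$, and
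$$\langle qP1_{q\le y_k}\rangle=\sqrt{\omega_k}\sum_{j\le k}r^{(j-k)/2}\psi_j.$$
By Young's convolution inequality, the $N$ sums on the right form a vector of Euclidean norm at most $1+O(r^{-1/2})$. One of them is therefore at most $(1+O(r^{-1/2}))/\sqrt N$. For that $k$, (6) gives
$$\operatorname{loss}_\nu(\rho(t_k))\ge I(t_k)\,T_\nu(\rho(t_k))^2\ge(1-O(r^{-1/2}))N.$$

Letting $r\to\infty$ proves the lower bound in (ii). For (i), take $N=\lfloor\log R/\log\log R\rfloor$. For fixed $r$ and large $R$ we have $\Gamma^N\le R$, so $\mu$ is admissible. Then let $r\to\infty$.

For Corollary 1, take $N=K-1$, $r$ large, $\rho_k=\rho(t_k)$ and $\mathbf M=\sum_kI(t_k)^{-1/2}\mathbf s_k\mathbf s_k^T$. Lemma 2 gives the first property, and the last display gives the second.

**Upper bounds.** Given $t_1,\dots,t_N$, apply Lemma 4 with $\Lambda=N$ and $Q^2=N^{-1}\sum_kP_{t_k}^2$. For $t\le t_k$, the function $\pi=P_{t_k}/\sqrt N$ satisfies
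$$\langle q\pi\rangle\ge\sqrt{I(t)/N},\qquad\|\pi\|_\infty\sqrt{I(t)/N}\le t_k/N.$$
Thus (7) holds on the whole interval $[Ct_k/N,t_k]$.

For (ii), write the levels as $\rho(\kappa t_k)$ and, for large $N$, choose $\delta=(4/N)^{1/3}/\kappa$, so that $C=N$. Smaller $N$ are covered by monotonicity in $N$.

For (i), fix $\delta$ and take $N=\lceil(1+\delta)\log R/\log\log R\rceil$ and $t_k=a^{1-k/N}$, where $a=b/R$. For large $R$ we have $(N/C)^N\ge1/a$, so the intervals cover $[a,1]$. The price is then at most $(1+16\delta)N$. Finally, let $\delta\to0$. ∎

### E. Proof of Theorem 3

Put $\ell=\log R$ and $\beta=(3-\gamma)/2$. Inequalities (6) and (7) are homogeneous, so in this proof we measure $q$, $t$ and $y$ in units of $a$. The density is then $c_Rq^{-\gamma}$ on $[1,R]$, with $c_R\to\gamma-1$. For the upper bounds, it suffices to check (7) for all $t\ge1$.

For the lower bounds, consider a normalization whose loss is everywhere at most $\Lambda$, with envelope $P$. Set $\psi(s)=\sqrt{c_R}\,e^{(1-\gamma)s/2}P(e^s)$ on $[0,\ell]$, and $\psi=0$ elsewhere. Lemma 3 gives $\int\psi^2\le1/\kappa$ and $\int_0^{\ell/2}\psi^2\le1+o(1)$. With $y=e^Y$, it also gives
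$$\sqrt{I(t)/\Lambda}\le\sqrt{c_R}\int_0^Ye^{\beta s}\psi(s)\,ds+O\Big(\sqrt{te^{(2-\gamma)Y}}\Big).\tag{11}$$

**The case $2<\gamma<3$.** Here $I(t)\asymp\min(t,R)^{2\beta}$ for $t\ge1$, and $m_2\asymp R^{2\beta}$. For $1\le t\le R$, take $e^Y=Wt$, where $W^{\gamma-2}$ is a large constant multiple of $\Lambda$. The last term of (11) is then at most half the left side. Therefore
$$\int_0^Ye^{-\beta(Y-s)}\psi(s)\,ds\gtrsim W^{-\beta}\Lambda^{-1/2}\asymp W^{-1/2}$$
for all $Y$ in an interval of length $\ell$. Young's inequality gives $\ell/W\lesssim1$, that is, $\Lambda\gtrsim\ell^{\gamma-2}$.

For the upper bound, take $\delta=1/8$, $\Lambda=C_1\ell^{\gamma-2}$ with $C_1$ large, and
$$Q^2=Q_1^2+\frac{q^2}{2m_2},\qquad Q_1^2=\frac{q^{\gamma-1}}{2c_R\ell}.$$
For $t\le R/\ell$, choose $\pi=Q_11_{q\le t\ell}$. Then $\langle q\pi\rangle\asymp t^\beta\ell^{1-\gamma/2}$ and $\|\pi\|_\infty\asymp t^{1-\beta}\ell^{\gamma/2-1}$, so (7) holds.

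For $t>R/\ell$, choose $\pi=q\sqrt{I(t)/\Lambda}/m_2\le Q$. The first condition in (7) is an equality. The second follows from
$$\frac{R\,I(t)}{\Lambda m_2}\lesssim\frac{t\,(R/t)^{\gamma-2}}{\Lambda}\le\frac t{C_1}.$$

**The case $\gamma=3$.** Here $I(t)=c_R\log\frac{R(1+t)}{R+t}$. For the lower bound, we may assume $\Lambda\le\log\ell$. Taking $t=e^Y/\Lambda$ in (11) gives
$$\frac1Y\int_0^Y\psi\ge\frac{1-o(1)}{\sqrt{\Lambda Y}}\qquad\text{uniformly for }\log\ell\le Y\le\ell/2.$$
Hardy's inequality then yields
$$(1-o(1))\frac{\log\ell}{\Lambda}\le\int_0^{\ell/2}\Big(\frac1Y\int_0^Y\psi\Big)^2dY\le4\int_0^{\ell/2}\psi^2\le4+o(1).$$

For the upper bound, fix $\delta$ and put
$$Z=1+\log(\ell/\delta^2),\qquad Q=\frac{q}{\sqrt{c_RZ\max(\log q,\delta^2)}},\qquad\Lambda=\frac{Z}{4(1-\delta)^2}.$$
Then $\langle Q^2\rangle=1$. Given $t\ge1$, let $Y=\min(\log(1+t),\ell)$ and $\pi=Q1_{q\le e^Y}$. Since $Y\ge\log2$ and $I(t)\le c_RY$,
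$$\langle q\pi\rangle=\sqrt{c_R/Z}\,(2\sqrt Y-\delta)\ge\sqrt{I(t)/\Lambda}.$$
Also $\|\pi\|_\infty=O_\delta(e^Y/\sqrt{ZY})$, so $\|\pi\|_\infty\sqrt{I(t)/\Lambda}=O_\delta(t/Z)$. Thus (7) holds for large $R$. Let $\delta\to0$.

**The case $\gamma>3$.** Take $\delta=1/8$, $Q=1$, $\Lambda=\max(C,m_2/m_1^2)=O(1)$ and $\pi=\sqrt{I(t)/\Lambda}/m_1$. Then $\pi\le1$ and (7) holds, because $I(t)\le\min(m_2,tm_1)$. ∎

### F. Proof of Theorem 4

We return to the original units and keep the notation $\ell$ and $\beta$. With $\theta=1-2\alpha$, equation (2) reads
$$1/p=zq^{-\theta}-e_1+e_2q,\qquad e_1=\langle p\rangle,\quad e_2=\langle qp\rangle.$$
By (4), $e_1\le\kappa^{-1/2}$ and $e_2\le\sqrt{m_2/\kappa}\lesssim R^{\beta-1}$. We claim that
$$1/\tau_\alpha\lesssim a\,\ell^2\max\big(1,R^{5/2-\gamma-\alpha}\big).\tag{12}$$
We prove this bound for $e_2$, uniformly in $z>E$.

*If $\theta\le0$,* then $p$ is decreasing. Chebyshev's integral inequality gives $e_2\le m_1e_1\lesssim a$.

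*If $0<\theta\le\kappa/(5\ell)$,* choose $q_0$ with $p(q_0)\le e_1$. Then $zq_0^{-\theta}\ge1/e_1+e_1-e_2$. For all $q$ and large $R$,
$$1/p\ge e^{-\kappa/5}(1/e_1+e_1-e_2)-e_1\ge\sqrt\kappa/2.$$
Again $e_2\lesssim a$.

*If $\theta>\kappa/(5\ell)$,* write $p=q^\theta/(z-\varphi)$ with $\varphi=q^\theta(e_1-e_2q)>0$. From $e_1\ge a^\theta/z$ and $z>\varphi(b)\ge\kappa e_1b^\theta$, we get $z^2\ge\kappa(ab)^\theta$. We also have
$$z-\varphi(q)\ge\tfrac12z\theta(1-q/b).$$
This is immediate if $z\ge2e_1b^\theta$. Otherwise $e_1\ge(2R)^{-1/2}$, so $e_2/e_1\lesssim R^{\beta-1/2}=o(\theta)$. Then $q\varphi'/\varphi\ge\theta/2$, so $\varphi(q)\le z(q/b)^{\theta/2}$, and the inequality follows by concavity.

With $x=q/a$, we conclude that $p\lesssim\ell R^{-\theta/2}x^\theta/(1-x/R)$. The range $x\le R-1$ therefore contributes to $e_2/a$ at most a constant times
$$\ell R^{-\theta/2}\max(1,R^{2+\theta-\gamma})\int_1^{R-1}\frac{dx}{x(1-x/R)}\lesssim\ell^2\max(1,R^{2+\theta/2-\gamma}).$$
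The range $x>R-1$ contributes $O(R^{1-\gamma/2})$, by Cauchy–Schwarz. This proves (12).

**Proof of (i).** By Lemma 2, the loss at $\rho(t)$ is at least $\tau_\alpha^2I(t)$. Let $t\to\infty$, and use (12) and $m_2\asymp a^2R^{3-\gamma}$.

**Proof of (ii).** For $\theta\in[0,1]$ and $z\ge2\sqrt{b^\theta m_\theta}$, the function $2q^\theta/z$ is a supersolution. Hence every $z>2\sqrt{b^\theta m_\theta}$ exceeds $E$ and satisfies
$$q^\theta/z\le p_z\le2q^\theta/z.\tag{13}$$
Taking $\theta=1$ gives $1/\tau_0\ge m_2/(2\sqrt{bm_1})\asymp aR^{5/2-\gamma}$. By (12), the condition $\tau_\alpha\le\tau_0$ forces $R^\alpha\lesssim\ell^2$. Thus $\theta\to1$.

Put $\omega=a\lambda$ and $z_0=\lambda m_{1+\theta}$. Then
$$z_0\asymp\omega a^\theta R^{2+\theta-\gamma}\gg a^\theta R^{\theta/2}\asymp\sqrt{b^\theta m_\theta}.$$
By (13), we have $\lambda>\tau_\alpha$, and the associated $z$ lies in $[z_0,2z_0]$. Consequently,
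$$\bar v\ge\langle qp^2\rangle\ge\frac{m_{1+2\theta}}{4z_0^2}\asymp\frac{aR^{\gamma-2}}{\omega^2}\gg a.$$
Since $v\ge\kappa\bar v$ and $q/a$ is tight under $\mu$, the accuracy of $\mathbf L_\alpha$ tends to $0$.

For $\mathbf L_{1/2}$, we have $\theta=0$ and $z_0=\lambda m_1\ge\omega\to\infty$. Now (13) gives $\lambda>\tau_{1/2}$ and $p\le2/\omega$. By (4), $\bar v\lesssim a/\omega^2$, so the accuracy tends to $1$. ∎
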